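# Optimal Power Flow over Trees with Load Over-Satisfaction Is P-Hard, and NP-Hard with One Capacitive Line or Constant-Current Load

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bose, Gayme, Low and Chandy proved that optimal power flow (OPF) has zero duality gap on a tree of resistive and inductive lines when loads may be over-satisfied. We prove two limits on this result. First, under all of their hypotheses, comparing the optimal value with a given number is P-hard, even on a path of identical lines. Second, feasibility becomes NP-hard when a single element is added, although every load may still be over-satisfied. The element can be a lossy capacitive line of any fixed rational admittance, a constant-current load, or any fixed device whose operating set has a smooth concave boundary point with efficiently computable data. It can also split the feasible set of an $n$-bus network into $2^{\Omega(n)}$ components. The instances use bus shunts and exponentially narrow voltage bands written in binary, so NP-hardness is proved only in the weak sense. The proofs use a feeder whose voltage profile repeatedly folds the voltage at its port.

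## I. Motivation

The optimal power flow (OPF) problem is non-convex, yet its Lagrangian dual often has the same optimal value [2]. Bose, Gayme, Low and Chandy [1] explained this for distribution circuits. They showed that the duality gap vanishes if the network is a tree, every line is resistive and inductive, and loads may receive more power than they demand. Zhang and Tse [3] obtained a related result. The argument was later reduced to a condition that is checked separately on each line [4], [5]; see the survey [6].

Without over-satisfaction the relaxation can fail on two buses [7], and feasibility is strongly NP-hard on general networks [8]. Lehmann et al. [9] proved NP-hardness on a star. Every line of their star ends at a bus whose demand must be met exactly, so the number of lines not covered by [1] grows with the instance. On trees one can still compute solutions with scaled constraint violation $\delta$ in time polynomial in $1/\delta$ [10]; see also [11].

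These works leave room for two improvements of [1]. The first is a fast parallel algorithm. A subtree interacts with the rest of the network through only three real quantities, so one might hope to solve the convex problem to high accuracy in polylogarithmic parallel time.

The second is to tolerate a few exceptional elements. Series compensation can make a line capacitive. Voltage reduction, which motivates the objective in [1], saves energy because demand depends on voltage, and convex formulations usually approximate the constant-current part of that demand [12], [13]. One such element confines the non-convexity to a fixed number of variables, so one might hope to handle it by solving a few convex problems.

We show that the first improvement is impossible unless P = NC, and the second unless P = NP. We also determine which rational line admittances, and which rational load exponents, can be admitted even once.

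Our construction draws on several earlier ideas. Pardalos and Vavasis [14] and Matsui [15] showed that one concave direction makes quadratic programming NP-hard, by comparing a linear function with a square. Their reductions are free to choose the constraint matrix, whereas ours must come from Kirchhoff's laws on a path. Repeated folding was used to approximate the disk in [16] and the parabola in [17]. Storing a circuit in the digits of one number, and evaluating it by conditional subtraction, is due to Karloff and Ruzzo [18]. Our contribution is an AC feeder, within the model of [1], that enforces an arbitrary sequence of folds, together with its consequences for OPF.

Section II states the model. Section III builds the feeder (III-A), proves P-hardness (III-B), proves NP-hardness with one device (III-C), and treats lines and loads (III-D). Section IV lists what remains open.

## II. Problem formulation

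Consider a tree with $n$ buses, and write $i\sim j$ if a line joins buses $i$ and $j$. A star denotes conjugation. Inequalities between complex numbers apply to real and imaginary parts separately. The model is that of [1], with rational data written in binary.

- $y_{ij}=g_{ij}-\mathbf{i}b_{ij}$: the admittance of a line.
- $y_{jj}$: the shunt admittance at bus $j$. As in [1], it has no sign restriction.
- $V_j$: the complex voltage at bus $j$.
- $S_{ji}=y_{ij}^*(|V_j|^2-V_jV_i^*)$: the power entering a line at bus $j$. Note that
$$S_{ij}+S_{ji}=y_{ij}^*|V_i-V_j|^2. \tag{1}$$
- $F_j=\sum_{i\sim j}S_{ji}$ and $S_j=P_j+\mathbf{i}Q_j=y_{jj}^*|V_j|^2+F_j$: the total line flow and the injection at bus $j$.
- $\overline S_j=\overline P_j+\mathbf{i}\overline Q_j$: generation capacity minus demand.

*Assumption 1:* Every line is resistive and inductive, i.e., $g_{ij}>0$ and $b_{ij}>0$.

Over-satisfaction means that the injections have no lower bounds.

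**OPF with over-satisfaction (mP):**

$$\begin{aligned}\underset{V}{\text{minimize}}\quad & V^*V\\ \text{subject to}\quad & S_j\le \overline S_j,\qquad \underline W_j\le |V_j|^2\le \overline W_j\quad\text{for all } j.\end{aligned}$$

Its *relaxation* replaces $VV^*$ by a matrix $W\succeq0$. Theorem 3.4 of [1] states that, on a tree satisfying Assumption 1, mP has zero duality gap provided its dual is strictly feasible and has a finite optimal solution.

A *device* is a set $D\subset(0,\infty)\times\mathbb C$. It lists the pairs $(v,S)$ of squared voltage magnitude and received power at which the device can operate. Devices may also be over-satisfied: we require that $(v,S)\in D$ and $S'\ge S$ imply $(v,S')\in D$. Attaching $D$ to bus $j$ replaces the constraint $S_j\le\overline S_j$ by
$$(|V_j|^2,\ \overline S_j-S_j)\in D .$$

The positive side of our classification follows from a known argument [4]–[6], which we recall.

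*Proposition 2.1:* On a tree where $g_{ij}b_{ij}\ge0$ for every line and every device is convex, the relaxation is a convex problem with the same optimal value as mP.

*Proof:* Injections are linear in $W$, which gives convexity. Let $W$ be feasible. Adding a real number $\omega$ to $W_{ij}$ and $W_{ji}$ changes both $S_{ij}$ and $S_{ji}$ by $-\omega(g_{ij}+\mathbf{i}b_{ij})$. On each line, choose the sign of $\omega$ so that this change is $\le0$, and its size so that $|W_{ij}|^2=W_{ii}W_{jj}$. On a tree, the resulting diagonal and line entries are those of some $VV^*$. This $V$ is feasible and has the same cost. ■

## III. Lower bounds

The argument has three steps.

1) Find a linear function that equals a square exactly when a sequence of folds is carried out correctly.
2) Build a path whose real power limits constrain the folds, and whose reactive power consumption is that linear function.
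3) Compare this consumption with the square. If the port voltage is fixed, the square is a constant and we can evaluate a circuit. If it varies, a concave device supplies the square and we can solve an NP-complete problem.

### A. A feeder for a general sequence of folds

Let $m,R\ge1$ and $c_1,\dots,c_m\in[0,R]$ be integers. Define
$$f(s)=\big|\cdots\big||s-c_1|-c_2\big|\cdots-c_m\big| .$$
This function is nonnegative and 1-Lipschitz, and it maps integers to integers.

For real numbers $s_0,\dots,s_m$ and $t_1,\dots,t_m$ define
$$d_k=s_k-|t_k|,\qquad e_k=s_{k-1}+t_k-c_k,\qquad L=\sum_{k=1}^m\left(2c_ks_{k-1}-c_k^2+2Re_k\right).$$
The function $L$ is affine in the $s_k$ and $t_k$, and their coefficients are nonnegative.

*Lemma 3.1:* If $s_m=0$, then
$$L=s_0^2+\sum_{k=1}^m\Big(d_k^2+e_k^2+2|t_k|d_k+2(R+c_k-s_{k-1})e_k\Big), \tag{2}$$
$$\sum_{k=1}^m(d_k^2+e_k^2)\ \ge\ \frac{f(s_0)^2}{2m}. \tag{3}$$

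*Proof:* Squaring $s_k=|t_k|+d_k$ and $t_k=(c_k-s_{k-1})+e_k$ gives
$$2c_ks_{k-1}-c_k^2=s_{k-1}^2-s_k^2+d_k^2+e_k^2+2|t_k|d_k+2(c_k-s_{k-1})e_k .$$
Summing over $k$ gives (2). The same two relations give $\big|s_k-|s_{k-1}-c_k|\big|\le|d_k|+|e_k|$. Each fold is 1-Lipschitz, so
$$f(s_0)=|f(s_0)-s_m|\le\sum_k(|d_k|+|e_k|).$$
The Cauchy–Schwarz inequality yields (3). ■

Call the sequence *admissible* if $s_m=0$, all $s_k\in[0,R]$, and all $d_k,e_k\ge0$. Then $s_0^2\le L\le5mR^2$. We use two examples, both with $s_0\in[0,R]$.

- If $f(s_0)=0$, then $t_k=c_k-s_{k-1}$, $s_k=|t_k|$ is admissible, and $L=s_0^2$.
- If $m\ge2$, then $t_k=s_k=R$ for $1\le k<m$ and $t_m=s_m=0$ is admissible for every $s_0$.

*Error terms.* Let $N=m+R$. Below, $O(\epsilon^r)$ denotes a quantity of modulus at most $N^C\epsilon^r$, where $C$ depends only on the fixed admittance $y$ and the fixed device. We take $\epsilon=2^{-C_0\lceil\log_2N\rceil}$, where the integer constant $C_0$ is large enough for the finitely many estimates that follow. Thus $\epsilon$ has bit length proportional to $\log N$.

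*The feeder.* Fix a rational $y=g-\mathbf{i}b$ with $g,b>0$. Take a path with buses $0,1,\dots,12m-5$, in which every line has admittance $y$. Bus $0$ is the *port*. For $k=1,\dots,m$, call $j_k=12k-11$ a *load bus* and $j_k+6$ a *generator bus*.

Write $|V_j|=1+\epsilon^4w_j$ and impose the voltage limits
$$0\le w_0\le R,\quad |w_j|\le6R,\quad w_{j_k}=0,\quad w_{j_k+3}\ge0,\quad w_{j_m+6}=0 \tag{4}$$
for all $j$ and $k$. The voltages define a sequence by
$$s_0=w_0,\qquad t_k=\tfrac12w_{j_k+2},\qquad s_k=\tfrac16w_{j_k+6}. \tag{5}$$
Substituting (5) gives $L=\sum_{j\ge0}\kappa_jw_j-\kappa_*$, with rational $\kappa_j\ge0$.

Let $c(j)=c_k$ if $j=j_k$, and $c(j)=0$ at other buses. For $j\ge1$ set
$$y_{jj}=-\tfrac{\mathbf{i}}{2}\epsilon^2\kappa_j,\qquad \overline Q_j=\tfrac12\epsilon^2\kappa_j+\epsilon^7,\qquad \overline P_j=\begin{cases}1&\text{at generator buses,}\\ \epsilon^5-\epsilon^4c(j)|y|^2/g&\text{otherwise.}\end{cases}$$
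A *state* is a voltage vector that satisfies (4) and these power limits. The shunt and power limits of the port will be chosen later.

For $S=P+\mathbf{i}Q$ define
$$H(S)=\operatorname{Re}(S/y^*)=\frac{gP+bQ}{|y|^2},\qquad \nu=-\frac bg+\mathbf{i}.$$
Then $H$ is increasing in $P$ and $Q$, and
$$S=\frac{|y|^2}{g}H(S)+(\operatorname{Im}S)\,\nu. \tag{6}$$
Let $\ell(v)$ be the complex affine function determined by
$$H(\ell(v))=-\tfrac12(v-1),\qquad \operatorname{Im}\ell(v)=\tfrac12\epsilon^2\kappa_0(v-1)-\epsilon^6\kappa_* .$$
Put $T=S_{01}+\ell(|V_0|^2)$. This is the power drawn by the feeder, up to a term that a shunt and a constant at the port can absorb.

*Lemma 3.2:*

(a) Every state satisfies $H(T)\ge0$ and
$$\operatorname{Im}T\ \ge\ \epsilon^6\Big(s_0^2+\frac{f(s_0)^2}{2m}\Big)-O(\epsilon^7).$$

(b) Every admissible sequence arises through (5) from a state in which $V_0>0$, all power limits hold strictly, and $T=\epsilon^6L\nu+O(\epsilon^8)$.

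*Proof:* (a) For $j\ge1$, the reactive limit gives
$$\operatorname{Im}F_j\le\epsilon^7-\tfrac12\epsilon^2\kappa_j(|V_j|^2-1)=-\epsilon^6\kappa_jw_j+O(\epsilon^7). \tag{7}$$
If $j$ is not a generator bus, (7) and the real limit give $H(F_j)\le-\epsilon^4c(j)+O(\epsilon^5)$. Whatever the phase angles are,
$$H(S_{ji})=|V_j|^2-\operatorname{Re}(V_jV_i^*)\ge|V_j|(|V_j|-|V_i|)=\epsilon^4(w_j-w_i)+O(\epsilon^8). \tag{8}$$
Hence, at every non-generator bus $j\ge1$,
$$w_{j-1}-2w_j+w_{j+1}\ge c(j)-O(\epsilon). \tag{9}$$

So on each stretch of six lines between a load bus and a generator bus, $w$ is within $O(\epsilon)$ of a convex sequence. Since $w_{j_k}=0$, the following hold up to errors $O(\epsilon)$:
$$w_{j_k+2}\le\tfrac13w_{j_k+6},\qquad 0\le w_{j_k+3}\le\tfrac34w_{j_k+2}+\tfrac14w_{j_k+6},$$
$$w_{j_k+1}\le t_k,\qquad w_{j_k-1}\le s_{k-1}.$$
For $k=1$ the last inequality is just the definition of $s_0$.

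The first two inequalities say that $t_k\le s_k$ and $-t_k\le s_k$, so $d_k\ge-O(\epsilon)$. The last two, with (9) at $j_k$, give $e_k\ge-O(\epsilon)$. By (4) we have $s_{k-1}\le R$ and $s_m=0$. Lemma 3.1 therefore gives
$$L\ge s_0^2+\frac{f(s_0)^2}{2m}-O(\epsilon).$$

By (1), $\operatorname{Im}\big(S_{01}+\sum_{j\ge1}F_j\big)\ge0$. Together with (7), this gives
$$\operatorname{Im}S_{01}\ge\epsilon^6\sum_{j\ge1}\kappa_jw_j-O(\epsilon^7).$$
Since $\operatorname{Im}\ell(|V_0|^2)=\epsilon^6(\kappa_0w_0-\kappa_*)+O(\epsilon^{10})$, we get $\operatorname{Im}T\ge\epsilon^6L-O(\epsilon^7)$, as required. Finally, (8) and $|V_1|=1$ give $H(T)\ge\frac12(|V_0|-1)^2\ge0$.

(b) Define $w$ by (5), by $w_{j_k}=0$, and by linear interpolation at the remaining buses. Then $w_{j_k+3}=\frac32(t_k+s_k)\ge0$, and (4) holds.

The second difference of $w$ is $s_{k-1}+t_k\ge c_k$ at $j_k$. It is $\frac32(s_k-t_k)\ge0$ at $j_k+2$, and zero at the other non-generator buses $j\ge1$. So (9) holds without its error term.

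Put $V_j=(1+\epsilon^4w_j)e^{\mathbf{i}\epsilon^4\theta_j}$. If all $\theta_j=O(1)$, then
$$S_{ij}=\epsilon^4y^*\big[(w_i-w_j)-\mathbf{i}(\theta_i-\theta_j)\big]+O(\epsilon^8). \tag{10}$$
Let $\theta_0=0$ and determine the other angles successively from
$$b(w_{j-1}-w_j)-g(\theta_{j-1}-\theta_j)=\epsilon^2\sum_{i\ge j}\kappa_iw_i .$$
These angles are $O(1)$, and (10) gives
$$\operatorname{Im}F_j=-\epsilon^6\kappa_jw_j+O(\epsilon^8)\quad(j\ge1).$$
Thus $Q_j=\frac12\epsilon^2\kappa_j+O(\epsilon^8)<\overline Q_j$. At a generator bus, $P_j=O(\epsilon^4)<1$. At any other bus $j\ge1$, (6) and (10) give
$$P_j=-\epsilon^4\frac{|y|^2}{g}(w_{j-1}-2w_j+w_{j+1})+O(\epsilon^6)<\overline P_j .$$
At the port, (10) gives $H(T)=O(\epsilon^8)$ and $\operatorname{Im}T=\epsilon^6L+O(\epsilon^8)$. The claim follows from (6). ■

### B. Case 1: The duality gap is zero

We use the NOR circuit value problem, which is P-complete under logarithmic-space reductions [19]. Its input is a list of $J\ge2$ gates. Each gate has at most two distinct earlier gates as inputs, and is true exactly when none of its inputs is true. The question is whether gate $J$ is true.

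*Lemma 3.3:* From such a circuit one can compute, in logarithmic space, integers $m\ge2$, $R$ and $x,c_1,\dots,c_m\in[0,R]$ such that $f(x)=0$ if and only if gate $J$ is true.

*Proof:* Two folds at the same point $c$ perform a conditional subtraction:
$$\big||z-c|-c\big|=\begin{cases}z,&0\le z\le c,\\ z-2c,&z\ge2c.\end{cases}$$
We maintain a number $z=2\sum_j\delta_j8^{J-j}$ with digits $\delta_j\in\{0,1,2\}$. In its initial value $x$, the digit $\delta_j$ is the number of inputs of gate $j$.

We process the gates $i=1,\dots,J-1$ in order, keeping the following invariant. Before step $i$, the digits with $j<i$ are zero. For $j\ge i$, the digit $\delta_j$ counts the inputs of gate $j$, omitting the false ones of index less than $i$. In particular, gate $i$ is true exactly when $\delta_i=0$.

In step $i$, first fold twice at
$$c=8^{J-i}+\sum_{j:\ i\text{ is an input of }j}8^{J-j}.$$
If $\delta_i=0$, then $z\le\frac47\,8^{J-i}\le c$ and nothing changes. If $\delta_i\ge1$, every digit that occurs in $c$ is at least one. Then $z\ge2c$, and each of these digits decreases by one.

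Now $\delta_i\le1$, and two folds at $8^{J-i}$ set it to zero without changing the other digits. This restores the invariant. At the end $z=2\delta_J$. Take $m=4(J-1)$ and $R=8^J$. ■

*Theorem 3.4:* Fix a rational $y=g-\mathbf{i}b$ with $g,b>0$. Deciding whether the optimal value of mP is at most a given rational number is P-hard under logarithmic-space reductions. This holds even if the network is a path, every line has admittance $y$, all shunts are purely reactive, and the dual is strictly feasible with a finite optimal solution.

*Proof:* Build the feeder for the sequence in Lemma 3.3 and fix $w_0=x$. Join a new bus $A$ to the port by a line of admittance $y$. Let $n$ be the total number of buses and put $K=2m(12Rn+4)$.

Write $|V_A|=1+\epsilon^4w_A$ and require $0\le w_A\le5mR^2K+1$. Set
$$y_{00}=0,\qquad y_{AA}=\frac{\mathbf{i}\epsilon^2}{2K},\qquad \overline P_0=\overline P_A=1,$$
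$$\overline Q_A=-\frac{\epsilon^2}{2K},\qquad \overline Q_0=\epsilon^6x^2-\operatorname{Im}\ell(|V_0|^2).$$
The two new reactive limits read
$$\operatorname{Im}S_{A0}\le\epsilon^6w_A/K+O(\epsilon^{10}),\qquad \operatorname{Im}T+\operatorname{Im}S_{0A}\le\epsilon^6x^2. \tag{11}$$
Add them, and apply (1) and Lemma 3.2(a). Every feasible point then satisfies
$$w_A\ge\frac{Kf(x)^2}{2m}-O(\epsilon). \tag{12}$$

Conversely, take an admissible sequence with $s_0=x$ and its state from Lemma 3.2(b). Put $w_A=K(L-x^2)+1$. By (10), the phase of $V_A$ can be chosen so that $\operatorname{Im}S_{A0}$ and $-\operatorname{Im}S_{0A}$ both equal $\epsilon^6(w_A-\frac12)/K+O(\epsilon^8)$. Then (11) holds strictly and $P_0,P_A=O(\epsilon^4)$. We obtain a feasible $V$ at which every power limit is strict.

An admissible sequence exists because $m\ge2$. For the resulting $V$ and small $\omega>0$, the matrix $(1-\omega)VV^*+\omega\operatorname{diag}(|V_j|^2)$ is positive definite and satisfies the linear constraints of the relaxation. Slater's condition therefore gives a finite optimal dual solution. The dual is strictly feasible because its constraint matrix is close to the identity when all multipliers are small and positive.

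The objective equals $n+2\epsilon^4\sum_jw_j+O(\epsilon^8)$, where the sum includes $A$. If $f(x)=0$, we can take $L=x^2$ and $w_A=1$, so $\sum_jw_j\le6Rn+1$. Otherwise $f(x)\ge1$, and (12) gives $\sum_jw_j\ge6Rn+3$ at every feasible point. The threshold $n+2\epsilon^4(6Rn+2)$ separates the two cases.

All data are obtained from the $c_k$, $x$ and $R$ by a bounded number of rounds of multiplication and iterated addition. They are therefore computable in logarithmic space. ■

These instances satisfy every hypothesis of [1, Theorem 3.4]. Unless P = NC, their optimal values cannot be computed to polynomially many bits in polylogarithmic time with polynomially many processors.

### C. Case 2: One device is concave

A point $(v^\circ,S^\circ)$ is a *concave point* of a device $D$ if the following hold.

1) Near this point $D=\{\phi\le0\}$, where $\phi$ is $C^3$ and vanishes at the point.
2) At the point, $(\lambda,\mu):=-(\partial_P\phi,\partial_Q\phi)\ne0$.
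3) For some $a\in\mathbb C$, the function $\omega\mapsto\phi(v^\circ+\omega,S^\circ+a\omega)$ has first derivative $0$ and second derivative $-2\gamma<0$ at $\omega=0$.
4) The number $\sqrt{v^\circ}$ is rational, and $S^\circ,a,\lambda,\mu,\gamma$ can be computed to $k$ bits in time polynomial in $k$.

Condition 3 says that the boundary bends the wrong way in one tangent direction, however slightly. Condition 4 is needed only to write down the reduction.

*Theorem 3.5:* Fix a device $D$ with a concave point. Consider mP on paths of identical lines that satisfy Assumption 1, with one copy of $D$ attached.

(a) Deciding feasibility is NP-hard, with data in binary.

(b) For every $m\ge1$ there is an instance with $24m-9$ buses whose feasible set has at least $2^{m-1}$ connected components.

*Proof: Normalization.* Dividing voltages by $\sqrt{v^\circ}$ and multiplying admittances by $v^\circ$ preserves all powers. So assume $v^\circ=1$.

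Since $D$ may be over-satisfied, $\lambda,\mu\ge0$. Replacing $V$ by its entrywise conjugate, and every admittance $g-\mathbf{i}b$ by $b-\mathbf{i}g$, exchanges $P$ and $Q$ and preserves Assumption 1. So assume $\mu>0$.

Fix a rational $y=g-\mathbf{i}b$ with $g,b>0$ and
$$\beta:=\mu-\lambda b/g>0 .$$
The derivative of $\phi$ in the direction $(0,\nu)$ is $-\beta$ at the concave point. Hence $\phi$ decreases in that direction throughout a fixed ball around the point.

*The network.* Take two sequences $c,c'$ with the same $m$ and $R$, and use primes for the objects of the second. Identify the ports of their two feeders. This gives a path with $24m-9$ buses.

Multiply all admittances and power limits of both feeders by
$$\eta=2\gamma\epsilon^2/\beta .$$
Their states are unchanged, and we keep $T,T'$ for the unscaled quantities. Attach $D$ to bus $0$. Choose $y_{00}$ and $\overline S_0$ so that, identically in $v$,
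$$\overline S_0-y_{00}^*v=S^\circ+a(v-1)+\frac{\eta\epsilon^6}{16m}\nu-\eta\big(\ell(v)+\ell'(v)\big).$$
With $v=|V_0|^2$, the device then receives
$$S=S^\circ+a(v-1)+\eta\Big(\frac{\epsilon^6}{16m}\nu-T-T'\Big). \tag{13}$$

Write $s=w_0$, so that $v-1=2\epsilon^4s+O(\epsilon^8)$. For real $r=O(1)$, Taylor's theorem gives
$$\phi\big(v,\ S^\circ+a(v-1)+\eta\epsilon^6r\nu\big)=-2\gamma\epsilon^8(2s^2+r)+O(\epsilon^9). \tag{14}$$
To obtain rational data, replace $S^\circ,a,\eta$ by rational approximations with error at most $\epsilon^9$ before building the network. Equations (13) and (14) remain true for the rounded values.

We prove two claims:

(i) If $s\in[0,R]$ and $f(s)=f'(s)=0$, some feasible point has $w_0=s$.

(ii) Every feasible point has $f(w_0)<\frac12$ and $f'(w_0)<\frac12$.

For (i), Lemma 3.2(b) gives states with the same $V_0$ and with $T+T'=2\epsilon^6s^2\nu+O(\epsilon^8)$. By (13) and (14),
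$$\phi(v,S)=-\frac{\gamma\epsilon^8}{8m}+O(\epsilon^9)<0,$$
so $(v,S)\in D$.

For (ii), use (6) to write $T+T'=\tau_1+\tau_2\nu$ with $\tau_1,\tau_2$ real. Lemma 3.2(a) gives $\tau_1\ge0$ and
$$\tau_2\ \ge\ \underline\tau:=\epsilon^6\Big(2s^2+\frac{f(s)^2+f'(s)^2}{2m}\Big)-O(\epsilon^7).$$
Replacing $\tau_1$ by zero in (13) only increases the real power received, so the point stays in $D$.

Voltages are bounded, so $\tau_2=O(1)$. Since $\eta=O(\epsilon^2)$, the new point lies in the ball chosen above, and $\phi\le0$ there. Replacing $\tau_2$ by $\underline\tau$ moves it in the direction $(0,\nu)$ within that ball, so still $\phi\le0$. Now (14) gives
$$0\ \ge\ \frac{\gamma\epsilon^8}{m}\Big(f(s)^2+f'(s)^2-\frac18\Big)-O(\epsilon^9).$$
Thus $f(s)^2+f'(s)^2<\frac14$, which proves (ii).

By (ii), both $f$ and $f'$ are less than $1$ at an integer nearest to $w_0$, and so they vanish there. Together with (i), this shows that *the network is feasible if and only if $f$ and $f'$ have a common zero in $[0,R]$.*

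*The zeros.* Suppose $c_k\ge\sum_{j>k}c_j$ for every $k$. Undoing the folds one at a time shows that the nonnegative zeros of $f$ are exactly the numbers
$$c_1\pm c_2\pm\dots\pm c_m. \tag{15}$$
The hypothesis ensures that both preimages are nonnegative at every step.

(a) We reduce from PARTITION, which is NP-complete [20]. Given positive integers $h_1,\dots,h_m$, it asks whether $\sum_k\sigma_kh_k=0$ for some signs $\sigma_k=\pm1$. We may require $\sigma_1=1$. Put
$$M=\sum_kh_k,\qquad c_k=2^{m-k}M,\qquad c_k'=c_k+h_k,\qquad R=2^mM .$$
Formula (15) applies to both sequences, and all the zeros lie in $[0,R]$. A common zero therefore corresponds to sign vectors $\sigma,\sigma'$ with $\sigma_1=\sigma'_1=1$ and
$$\sum_k(\sigma_k-\sigma_k')c_k=\sum_k\sigma_k'h_k .$$
The right side has modulus at most $M$. The left side is a nonzero multiple of $2M$ unless $\sigma=\sigma'$. So a common zero exists exactly when the PARTITION instance has a solution. The network is computable in polynomial time.

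(b) Take $c_k=c_k'=2^{m-k}$ and $R=2^m$. The zeros (15) are the $2^{m-1}$ odd integers in $[0,R]$. By (i), each is a feasible value of $w_0$. By (ii), no even integer is. ■

*Remark 1: Unions of convex problems.* Part (b) needs no complexity assumption. It shows that the feasible set is not a union of fewer than $2^{m-1}$ continuous images of convex sets, in any number of auxiliary variables.

*Remark 2: Non-convexity alone is not enough.* If the single device is a union of a fixed number of convex devices, Proposition 2.1 reduces mP to that many convex problems. Some hypothesis such as a concave point is therefore needed.

*Remark 3: The shunt at the device.* In general $y_{00}$ may have negative real part, which the model of [1] permits. If $\phi$ does not depend on $P$, this can be avoided. Subtract $\operatorname{Re}y_{00}$ from both $y_{00}$ and $\overline P_0$. This changes (13) by a real quantity $O(\epsilon^4)$, which does not affect $\phi$. All shunts are then reactors or capacitors. In this case $\lambda=0$, so the ratio $b/g$ of the lines can be any positive rational number.

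### D. Extension: capacitive lines and voltage-dependent loads

We now show that the sign condition in Proposition 2.1 cannot be relaxed on even one line.

*Theorem 3.6:* Fix a nonzero rational $y^\circ=g^\circ-\mathbf{i}b^\circ$. Consider mP, without devices, on trees in which one line has admittance $y^\circ$ and all others are resistive and inductive.

(a) If $g^\circ b^\circ\ge0$, the relaxation always has the same optimal value as mP.

(b) If $g^\circ b^\circ<0$, feasibility is NP-hard with data in binary, even on a path with the exceptional line attached as a pendant. The feasible set can have $2^{\Omega(n)}$ components, and the relaxation can be feasible when mP is not.

*Proof:* Part (a) is Proposition 2.1. For (b), by the exchange of $P$ and $Q$ we may assume $g^\circ>0>b^\circ$. Write $(y^\circ)^*=\rho e^{-\mathbf{i}\alpha}$ with $0<\alpha<\pi/2$.

Join bus $0$ by this line to a leaf $B$ with no shunt, with $|V_B|=1$, $\overline P_B=g^\circ$ and $\overline Q_B=0$. Seen from bus $0$, the line and leaf form the device
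$$D=\{(|V_0|^2,S):\ S\ge S_{0B}\text{ for some }V_B\text{ satisfying the limits at }B\}.$$
Write $V_0V_B^*=\sqrt v\,e^{\mathbf{i}(\psi-\alpha)}$ and $\chi=2\alpha-\psi$. Then
$$S_{B0}=(y^\circ)^*-\rho\sqrt v\,e^{-\mathbf{i}\psi},\qquad S_{0B}=(y^\circ)^*v-\rho\sqrt v\,e^{-\mathbf{i}\chi}.$$
The limits at $B$ say that $\cos\psi\ge0$ and $\sqrt v\sin\psi\le\sin\alpha$. For $v$ near $1$ they are equivalent, modulo $2\pi$, to
$$\chi_0(v)\le\chi\le2\alpha+\frac\pi2,\qquad\text{where }\ \chi_0(v)=2\alpha-\arcsin\frac{\sin\alpha}{\sqrt v}.$$
Here $\chi_0(1)=\alpha$, and $S_{0B}=0$ at $v=1$, $\chi=\alpha$.

Consider $(v,P+\mathbf{i}Q)$ near $(1,g^\circ/2)$. The inequality $\operatorname{Re}S_{0B}\le P$ holds at $\chi=\chi_0(v)$. It also forces $\cos\chi>0$, and hence $\chi<\pi/2$. On $[\chi_0(v),\pi/2)$ the quantity $\operatorname{Im}S_{0B}=b^\circ v+\rho\sqrt v\sin\chi$ increases with $\chi$. So near this point $D=\{Q\ge q(v)\}$, where
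$$q(v)=b^\circ v+\rho\sin2\alpha\,\sqrt{v-\sin^2\alpha}-\rho\cos2\alpha\,\sin\alpha .$$
Direct calculation gives
$$q(1)=q'(1)=0,\qquad q''(1)=\frac{b^\circ|y^\circ|^2}{2(g^\circ)^2}<0 .$$
Thus $(1,g^\circ/2)$ is a concave point, with $\phi=q(v)-Q$ and $a=0$. Theorem 3.5 gives the hardness and the number of components.

Finally, take the instance of Theorem 3.5(b) with $m=2$. It has feasible points $V,\tilde V$ with $w_0=1$ and $w_0=3$. If we also fix $w_0=2$, mP becomes infeasible. A suitable convex combination of $VV^*$ and $\tilde V\tilde V^*$ remains feasible for the relaxation. ■

By Remark 3, the hard instances for a capacitive line, $g^\circ>0>b^\circ$, need only passive lines and shunts.

A voltage-dependent load is a device $D=\{(v,S):v\in I,\ S\ge p(v)+\mathbf{i}q(v)\}$, where $I\subset(0,\infty)$ is an open interval.

*Theorem 3.7:* Fix such a load. Suppose $p$ and $q$ are $C^3$, and that their values and first two derivatives at each rational point are computable to $k$ bits in time polynomial in $k$. Let Assumption 1 hold.

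(a) If $p$ and $q$ are convex, the relaxation is convex and has the same optimal value as mP on every tree, with any number of copies of the load.

(b) Otherwise one copy makes feasibility NP-hard on paths of identical lines, with data in binary.

*Proof:* Part (a) is Proposition 2.1. For (b), say $q$ is not convex; the other case is symmetric. Then $q''(v^\circ)<0$ at some $v^\circ\in I$ with rational square root. Choose a rational $P^\circ>p(v^\circ)$. Near $(v^\circ,P^\circ+\mathbf{i}q(v^\circ))$ the device is $\{q(v)-Q\le0\}$. This is a concave point with $a=\mathbf{i}q'(v^\circ)$, so Theorem 3.5 applies. ■

For the exponential model $S^D|V|^\alpha$, with rational $\alpha$ and nonzero rational $S^D\ge0$, case (b) occurs exactly when $0<\alpha<2$. Constant-power loads ($\alpha=0$) and constant-impedance loads ($\alpha=2$) are already part of the model of [1]. Every rational exponent strictly between them, including constant current, is hard with a single load.

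## IV. Conclusion

Load over-satisfaction makes OPF on a tree equivalent to a convex problem, but a path of identical lines can still evaluate an arbitrary circuit. The problem of [1] is therefore P-hard. It becomes NP-hard with one lossy capacitive line, one constant-current load, or one copy of any device with a concave point.

Our instances encode their data in exponentially small voltage differences. They do not conflict with the approximation schemes of [10], [11], and they do not show that typical feeders are hard at engineering accuracy. We do not know whether one exceptional element makes exact feasibility strongly NP-hard, or whether the bus shunts can be removed.
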